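# The Price of Options in Hierarchical Deep Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical Deep CFR (HDCFR) adds options and a learned baseline to outcome-sampling CFR in order to solve deep games. We show that this combination can require exponentially many samples, even when every regression is solved exactly. For $Z\ge2$ options and depth $D$, we construct a game of polynomial size on which HDCFR needs $Z^{D-O(1)}$ trajectories, whatever the batch size. On the same game, $\mathrm{poly}(D,Z)\,(2Z+1)^D$ trajectories suffice, and with a single option the number needed does not depend on $D$. Without a baseline there is a second exponential lower bound, caused by regret matching breaking ties between equivalent options. Both costs are avoidable: under exact updates, or under sampling that sums over options, hierarchical CFR has a regret bound independent of the number of learned options.

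**Keywords:** counterfactual regret minimization, options, variance reduction, lower bounds

## 1 Introduction

Imperfect information games describe sequential decisions made without full knowledge of the state. Counterfactual Regret Minimization (CFR) [2] is the standard way to solve them. When the game is available only through a simulator, CFR is run on sampled trajectories [3], often with baselines that reduce variance [4, 5].

Chen et al. [1] add options to this scheme, with the aim of learning faster in deep trees. They bound the regret of exact hierarchical updates, give an unbiased estimator whose variance is smallest at an ideal baseline, and argue that their learned baseline approaches the ideal one as the batch size grows. These results do not say how many trajectories the resulting algorithm, HDCFR, needs.

We show that their exact bound can be improved substantially, while their sampling guarantees cannot be made polynomial. **(1)** Our main result is a game of polynomial size on which HDCFR needs $Z^{D-O(1)}$ trajectories for every batch size (Theorem 3). The base of the exponential is correct for this game up to a constant factor (Proposition 1). **(2)** With the baseline fixed at zero, the hierarchical estimator also takes exponential time, on a deterministic game with two outcomes (Theorem 2). **(3)** When all options are learned, their number can be removed from the regret bound, both for exact updates and for a modified model-free algorithm (Theorems 1 and 4).

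The lower bounds assume exact fitting and uniform sampling by the traverser, as in the theory of [1]. They use one-step option tables, which have polynomial size. They make no claim about neural generalization or about the poker experiments in [1].

## 2 Background

### 2.1 Counterfactual Regret Minimization

Consider a finite two-player zero-sum game with perfect recall. Player $i$ has information sets $\mathcal I_i$, at most $A$ actions at each, and payoff $u_i$ with range $\Delta$. The average overall regret is
$$R^T_{full,i}=\frac1T\max_{\sigma_i'}\sum_{t=1}^T\bigl(u_i(\sigma_i',\sigma^t_{-i})-u_i(\sigma^t)\bigr).$$
If both players have regret at most $\epsilon$, their average strategies form a $2\epsilon$-Nash equilibrium [2].

CFR keeps one *table* at each decision point and runs regret matching [6] on it. A table plays $\sigma^t$, receives a utility vector $g^t$, and adds $r^t=g^t-\langle\sigma^t,g^t\rangle\mathbf 1$ to its regret vector $R$. It next plays proportionally to $R^+=\max(R,0)$. If $R^+=0$, it plays a default distribution, which is uniform unless stated otherwise. We use three standard facts; for (b), see also [7, Lemma 3.1].

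**Lemma 1.**

(a) For any default, $\|R^+\|_2^2\le\sum_t\|r^t\|_2^2$.

(b) With the uniform default, $R^+\neq0$ at all times after the first nonconstant $g^t$.

(c) With the uniform default, an action with at least as much cumulative utility as another receives at least as much probability.

*Proof.* At each update $\langle R^+,r\rangle=0$. Hence $\|(R+r)^+\|_2^2\le\|R^++r\|_2^2=\|R^+\|_2^2+\|r\|_2^2$, which gives (a). The first nonconstant vector creates a positive regret, and $\langle R^+,R+r\rangle=\|R^+\|_2^2$ shows that one always remains. This gives (b). Differences of regrets equal differences of cumulative utilities, which gives (c). ∎

### 2.2 The Option Framework

A player has $Z$ options [8], which the opponent does not observe. In the one-step framework used in [1], a player at $I$ with previous option $z'$ draws an option $z\sim\sigma^H(\cdot|I,z')$ and then an action $a\sim\sigma^L(\cdot|I,z)$. Options do not affect transitions or payoffs. Hierarchical CFR (HCFR) keeps a high-level table for each $(I,z')$ and a low-level table for each $(I,z)$.

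## 3 Related Works

Schmid et al. [4] introduced baselines for Monte Carlo CFR. The closest work besides [1] is that of Davis et al. [5]. Their *predictive baseline* evaluates the next strategy on the trajectory just used to compute it, and HDCFR uses a batched hierarchical version of this rule. Both papers describe the resulting target as unbiased ([5, Section 4] and [1, Lemma 13]). Lemma 2 below shows that it is not. We do not dispute the zero-variance theorem of [5], which concerns a different sampling scheme. ESCHER [9] avoids importance weights altogether.

Ying et al. [10] showed that optimizing and evaluating a policy on the same data can produce an arbitrarily large *reuse bias*. Lemma 2 is an instance of their phenomenon. Importance sampling is also known to have error exponential in the horizon, and Guo et al. [11] use options to reduce it. These results concern a given policy or a given dataset. They do not give a lower bound for HDCFR, whose regret estimates remain unbiased for every baseline and whose batch size is free to grow.

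The minimax sample complexity of learning games from trajectories is polynomial in the size of the game [12], and options can improve regret bounds in single-agent problems [13]. We know of no earlier superpolynomial lower bound for a variance-reduced CFR method, and of no earlier exponential separation between such a method with and without options.

## 4 Methodology

**First,** we analyze exact updates. **Second,** we treat sampling without a baseline. **Third,** we prove the main lower bound for the learned baseline. **Finally,** we give a sampling scheme that avoids both lower bounds.

### 4.1 Preliminaries

In our lower bounds only player 1 and chance move, and payoffs lie in $[0,1]$. We write $\mathrm{Gap}_T=R^T_{full,1}$. This is the payoff lost by the average strategy, and it equals twice the exploitability as defined in [1].

On these games, HDCFR with exact fitting works as follows. The baseline has one entry for each game history, current option of player 1, and action or chance outcome. The baseline of an option is the $\sigma^{t,L}$-average of its action entries. All regret and baseline entries start at zero.

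Each iteration draws $K$ independent trajectories, with options and actions chosen uniformly. Values are computed backward from the terminal payoff. If a choice $c$ was drawn with probability $q(c)$, then
$$\hat v(c')=b^t(c')+\frac{\mathbf 1\{c'=c\}}{q(c)}\bigl(\hat v_{\rm next}-b^t(c)\bigr),\qquad \hat v=\sum_{c'}\sigma^t(c')\hat v(c').\tag{1}$$
At chance nodes, $q$ and $\sigma^t$ both equal the chance distribution. Given the past and the path to the node, $\hat v(c')$ is unbiased [1, Lemmas 5 and 6].

Each table receives the sum of its vectors $\hat v(\cdot)$, and this determines $\sigma^{t+1}$. The reach weights and the averaging in [1] only rescale each regret vector in our games, so we omit them.

The baseline targets $\hat b$ are then computed by (1) on the same trajectories, with $\sigma^{t+1}$ in place of $\sigma^t$. Each visited baseline entry is replaced by the mean of the targets at its successor node. The loss in [1] does not constrain unvisited entries; as in [5, Eq. (8)], they keep their values.

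A *corridor* is a sequence of $D$ nodes of player 1, each with one action, followed by payoff 1. Let $z_0$ be the option held on entry and $z_j$ the option drawn at node $j$. Equation (1) becomes $\hat v_{D+1}=1$ and
$$\hat v_j=\sum_z\sigma_j(z|z_{j-1})\,b_j(z)+Z\sigma_j(z_j|z_{j-1})\bigl(\hat v_{j+1}-b_j(z_j)\bigr).\tag{2}$$
With one option, $\hat v_j=1$ always. Any cost of a corridor is therefore due to the options.

### 4.2 Exact Updates

The bound in [1, Theorem 3] contains the factor $\sqrt Z+Z\sqrt A$. We improve it while allowing arbitrary initial skills, given as default distributions. We also allow *frozen* options, whose low-level strategies never change.

**Theorem 1.** Suppose $m\ge1$ of the $Z$ options are learned and the rest are frozen. For all defaults and all opponent strategies, HCFR satisfies
$$R^T_{full,i}\le\frac{\Delta|\mathcal I_i|\bigl(\sqrt A+\sqrt{Z/m}\bigr)}{\sqrt T},$$
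where $\mathcal I_i$ refers to the game without options.

For $m=Z$ the bound does not depend on $Z$. The reason is that every learned option has low regret, so the high level only has to compete with the worst of them. This is a quantile-regret argument in the spirit of [14]. The proof is in Appendix A.

### 4.3 Sampling without a Baseline

The game $F_D$ has two actions at the root. *Stop* pays $1/2$, and *go* enters a corridor.

**Theorem 2.** Let $Z\ge2$ and $K=1$, and fix the baseline at zero. On $F_D$, for every $T$,
$$\mathbb E\,\mathrm{Gap}_T\ge\frac12\left(1-\frac{10Z^2(1+\ln T)}{T}-Te^{-c\lfloor D/2\rfloor}\right),\qquad c=\frac1{18432\,Z^6}.$$

For fixed $Z$, the algorithm thus prefers the wrong action for exponentially many iterations. All options in the corridor are equally good, and uniform play would make every importance weight equal to one. But regret matching is scale invariant, so sampling noise keeps it away from uniform at every time scale. The estimated value of the corridor then collapses to zero. The proof is in Appendix B.

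### 4.4 Sampling with the Learned Baseline

The learned baseline fails in the opposite direction.

**Lemma 2.** Suppose exactly one trajectory enters a corridor in the first iteration in which it is entered. On that trajectory, $\hat v_1=1$ and $\hat b_1=Z^D$.

*Proof.* The corridor's baselines are zero and its tables are uniform, so (2) gives $\hat v_j=1$ for all $j$. The table visited at node $j$ gains regret $Z-1$ for $z_j$ and $-1$ for every other option. Hence $\sigma_j^{t+1}(z_j|z_{j-1})=1$, and (2) gives $\hat b_j=Z\hat b_{j+1}$. ∎

Two obstacles separate this calculation from a lower bound. A large batch enters a given corridor many times, and an inflated baseline adds only mean-zero noise to the regrets. We handle the first by placing corridors at every probability scale. We handle the second by arranging them in pairs, which lets us prove that the noise does not cancel.

**The game $G$.** Fix $Z\ge2$, $D\ge1$ and $\delta\in(0,1/2)$. Let $A$ be the least positive integer with $Z(1+\ln A)/A\le\delta/8$. For a large absolute constant $C_0$, put
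$$N=\lceil C_0(Z^2A/\delta)^2\rceil,\qquad L=\lceil D\log_2Z\rceil,\qquad p_i=\frac{\delta\,2^{-i}}{48N}\quad(0\le i\le L).$$
The root has $A$ actions, one of which is called $a^*$. Each leads to its own chance node, with the following outcomes.

- For each $i$ there are $N$ pairs of corridors. The *light* corridor of a pair has probability $p_i$, and the *heavy* one has probability $2p_i$.
- The remaining probability goes to an *exit*, which pays 1 after $a^*$ and 0 after any other action.

Behind each action, the corridors have total probability $\gamma\le\delta/8$. So $a^*$ has value 1 and every other action has value $\gamma$. The game has at most $\mathrm{poly}(Z/\delta)\,D^2$ nodes.

**Theorem 3.** There is $M=\mathrm{poly}(Z/\delta)$, independent of $D$, such that HDCFR with $Z$ options on $G$ satisfies
$$\mathbb E\,\mathrm{Gap}_T\ge1-\delta\qquad\text{for all }K\ge1\text{ and }T\ge M\text{ with }KT\le Z^D/M.$$
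For $T<M$ and every $K$, $\mathrm{Gap}_T\ge1/(2M)$.

The proof is in Appendix C. It also covers tables indexed by the full option history, and the first bound also holds for the fitted average strategy that HDCFR returns. One game thus defeats every way of dividing the sample budget into batches. The limit $K\to\infty$ in [1, Proposition 4] cannot be turned into a polynomial sample guarantee.

The next result, proved in Appendix D, shows that the failure needs both the options and the learning of the baseline. It also shows that Theorem 3 is nearly tight.

**Proposition 1.** On the same game $G$, with $K=1$:

(a) HDCFR with one option has $\mathbb E\,\mathrm{Gap}_T\le7A^{3/2}/\sqrt T$.

(b) With $Z$ options and the ideal baseline (the true values), $\mathbb E\,\mathrm{Gap}_T\le Z^2\sqrt{A/T}$.

(c) HDCFR with $Z$ options has $\mathbb E\,\mathrm{Gap}_T\le Z^2\sqrt{A/T}+\mathrm{poly}(D,Z/\delta)\,(2Z+1)^D/T$.

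### 4.5 Sampling That Sums over Options

We return to general games. Since options do not affect the environment, the traverser need not sample them. One trajectory can update them all, as in intra-option learning [8].

Let $C(I,a)$ be the set of next information sets of player $i$ after action $a$ at $I$. For a vector $\ell$ indexed by pairs $(I,a)$, define
$$\begin{aligned}
Q(I,z,a)&=\ell(I,a)+\textstyle\sum_{J\in C(I,a)}V(J,z),\\
W(I,z)&=\textstyle\sum_a\sigma^L(a|I,z)\,Q(I,z,a),\\
V(I,z')&=\textstyle\sum_z\sigma^H(z|I,z')\,W(I,z).
\end{aligned}\tag{3}$$
Each high-level table at $I$ receives $W(I,\cdot)$, and each learned low-level table $(I,z)$ receives $Q(I,z,\cdot)$.

HCFR is this update with $\ell^t(I,a)=\sum_h\pi^{\sigma^t}_{-i}(h)u_i(h)$. The sum runs over terminal histories in which the last move of player $i$ is $(I,a)$, and $\pi_{-i}$ is the reach probability due to chance and the opponent. The sampled version is as follows.

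**Algorithm 1.** In each iteration, for each player $i$:

1. Sample a terminal history $h$. Player $i$ chooses actions uniformly, and the opponent follows $\sigma^t_{-i}$.
2. Let $\lambda(h)$ be the product of the numbers of actions at the moves of player $i$. Set $\hat\ell^t=\lambda(h)u_i(h)$ at the last such move, and $\hat\ell^t=0$ elsewhere.
3. Apply update (3) to $\hat\ell^t$. Only tables along $h$ change, at cost $O(Z^2+ZA)$ per move.

**Theorem 4.** Let payoffs lie in $[-1,1]$, and let $\Lambda=\max_h\lambda(h)$. In the setting of Theorem 1, Algorithm 1 satisfies
$$\mathbb E\,R^T_{full,i}\le\frac{\Lambda|\mathcal I_i|\bigl(2\sqrt A+\sqrt{Z/m}\bigr)}{\sqrt T}.$$

The proof is in Appendix A. The factor $\Lambda$ already appears in the bound for outcome sampling without options [3]. It equals $2$ on $F_D$ and $A$ on $G$, so Algorithm 1 solves both with polynomially many samples.

## 5 Conclusion

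Learned options cost only a constant factor in the regret bound when they are summed over. When they are sampled as in HDCFR, they can multiply the number of trajectories by $Z^{D-O(1)}$. We have not determined what happens when the baseline is fitted on fresh trajectories, or when the traverser mixes its current strategy into the sampling distribution. Theorem 2 is proved only for $K=1$, and its exponent is not optimized.

## Appendix A Proof of Theorems 1 and 4

Run update (3) on any sequence $\ell^1,\dots,\ell^T$. Suppose that, for each $I$ and $t$, the values of all continuation strategies at $I$ lie in an interval of length $\beta$. By Lemma 1(a), high-level tables have $\|R^+\|_2\le\beta\sqrt{ZT}$, and learned low-level tables have $\|R^+\|_2\le\beta\sqrt{AT}$.

Fix $(I,z')$. Some learned option $z$ has high-level regret at most $\beta\sqrt{ZT/m}$. Put $\rho=\beta\sqrt T(\sqrt A+\sqrt{Z/m})$. For this $z$ and every action $a$,
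$$\sum_tV^t(I,z')\ge\sum_tW^t(I,z)-\beta\sqrt{ZT/m}\ge\sum_tQ^t(I,z,a)-\rho.$$
The best cumulative continuation value satisfies
$$V^*(I)=\max_a\Bigl[\sum_t\ell^t(I,a)+\sum_{J\in C(I,a)}V^*(J)\Bigr].$$
Let $\Phi(I)=V^*(I)-\min_{z'}\sum_tV^t(I,z')$. Taking the maximizing action $a$ gives $\Phi(I)\le\rho+\sum_{J\in C(I,a)}\Phi(J)$. By induction on the tree, the total regret is at most $\rho|\mathcal I_i|$.

For exact updates we may take $\beta=\Delta$, since perfect recall gives $\pi_{-i}(I)\le1$. Options are private, so every hierarchical deviation is equivalent to an ordinary one. This proves Theorem 1.

For Algorithm 1 we may take $\beta=\Lambda$. Let $x^t\in[0,1]^{\{(I,a)\}}$ be the realization plan induced by $\sigma_i^t$. The true total regret is at most
$$\rho|\mathcal I_i|+\Bigl\|\sum_t(\ell^t-\hat\ell^t)\Bigr\|_1+\sum_t\langle x^t,\hat\ell^t-\ell^t\rangle.$$
Given the past, $\hat\ell^t$ has mean $\ell^t$, so the last sum has mean zero. Also $\|\hat\ell^t\|_2\le\Lambda$. By Cauchy–Schwarz and orthogonality of martingale differences, the middle term has mean at most $\Lambda\sqrt{|\mathcal I_i|AT}$. This proves Theorem 4. ∎

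## Appendix B Proof of Theorem 2

**Lemma 3.** Fix $g^1,\dots,g^n\in\mathbb R^Z$, at least one of which is nonconstant. Give them in order to a table, keeping each independently with probability $1/Z$. With probability at least $1/(32Z)$, the resulting strategy $\sigma$ satisfies
$$\sum_z\sqrt{\sigma(z)/Z}\le1-\kappa,\qquad\kappa=\frac1{288Z^4}.$$

*Proof.* Let $P$ subtract the mean of the coordinates, and let $\Sigma=\sum_k\|Pg^k\|_2^2>0$. For any distribution $x$,
$$\|g-\langle x,g\rangle\mathbf 1\|_2^2=\|Pg\|_2^2+Z\langle x,Pg\rangle^2\le(Z+1)\|Pg\|_2^2.$$
Lemma 1(a) therefore gives $\|R^+\|_1\le2Z\sqrt\Sigma$.

Choose a coordinate $y$ with $s^2:=\sum_k(Pg^k)_y^2\ge\Sigma/Z$. Then $X:=(PR)_y=\sum_k\xi_k(Pg^k)_y$, where the $\xi_k$ are independent Bernoulli$(1/Z)$ variables. Let $X'$ be an independent copy, and let $r=\frac2Z(1-\frac1Z)\in[\frac1Z,\frac12]$. We have
$$\mathbb E(X-X')^2=rs^2,\qquad\mathbb E(X-X')^4\le(r+3r^2)s^4\le4rs^4.$$
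The Paley–Zygmund inequality gives $|X-X'|\ge s\sqrt{r/2}$ with probability at least $r/16$. Hence $|X|\ge s\sqrt{r/8}\ge\sqrt\Sigma/(3Z)$ with probability at least $1/(32Z)$.

On this event a nonconstant vector was kept, so $R^+\ne0$ by Lemma 1(b). If some regret is nonpositive, then $\sigma$ has a zero coordinate. Otherwise $|\sigma(y)-1/Z|=|X|/\|R\|_1\ge1/(6Z^2)$. In both cases $\|\sigma-\mathbf 1/Z\|_\infty\ge1/(6Z^2)$. Finally,
$$1-\sum_z\sqrt{\sigma(z)/Z}=\frac12\sum_z\Bigl(\sqrt{\sigma(z)}-\sqrt{1/Z}\Bigr)^2\ge\frac18\|\sigma-\mathbf 1/Z\|_\infty^2\ge\kappa.\qquad∎$$

**The corridor.** Number the visits to the corridor $k=1,2,\dots$. The options $z_0^k,\dots,z_D^k$ are independent and uniform. By (2),
$$\hat v_j^k=\prod_{i\ge j}Z\sigma_i^k(z_i^k|z_{i-1}^k).$$
On visit $k$, table $(j,z^k_{j-1})$ receives the vector $g_j^k$ that equals $Z\hat v^k_{j+1}$ in coordinate $z_j^k$ and zero elsewhere. On the first visit $\hat v_j^1=1$, so $g_j^1$ is nonconstant.

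Fix $k\ge2$. Let $\mathcal F_j$ be generated by the $z_i^l$ with $i\ge j$ and $l<k$. Backward induction on $j$ shows that $g_j^1,\dots,g_j^{k-1}$ are $\mathcal F_j$-measurable and that $\sigma_j^1,\dots,\sigma_j^k$ are $\mathcal F_{j-1}$-measurable. Given $\mathcal F_j$, table $(j,1)$ receives each $g_j^l$ independently with probability $1/Z$. Let $\mathcal E_j$ be the event that $\sigma_j^k(\cdot|1)$ satisfies the conclusion of Lemma 3. Then
$$\mathcal E_j\in\mathcal F_{j-1},\qquad\Pr(\mathcal E_j\mid\mathcal F_j)\ge\frac1{32Z}.$$

Define matrices $B_j(y,z)=\sqrt{\sigma_j^k(z|y)/Z}$. Their row sums are at most one. Averaging over the options of visit $k$ gives
$$\mathbb E\Bigl[\sqrt{\hat v_1^k}\Bigm|\mathcal F_0\Bigr]=\frac1Z\mathbf 1^\top B_1\cdots B_D\mathbf 1.$$
On $\mathcal E_j$, the vector $f=B_j\mathbf 1$ has $f_1\le1-\kappa$. By Cauchy–Schwarz, every row sum of $B_{j-1}B_j$ is then at most
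$$\|f\|_2/\sqrt Z\le\sqrt{1-\kappa/Z}\le1-\kappa/(2Z).$$
Apply this to every even $j$, and condition successively on $\mathcal F_2,\mathcal F_4,\dots$. We obtain
$$\mathbb E\sqrt{\hat v_1^k}\le\Bigl(1-\frac{\kappa}{64Z^2}\Bigr)^{\lfloor D/2\rfloor}\le e^{-c\lfloor D/2\rfloor}.$$
By Markov's inequality applied to $\sum_{k=2}^T\sqrt{\hat v_1^k}$, the event $\mathcal E=\{\sum_{k=1}^T\hat v_1^k\le2\}$ fails with probability at most $Te^{-c\lfloor D/2\rfloor}$.

**The root.** Consider the low-level table of option $z$ before iteration $t\le T$. Its cumulative utility $U$ for stop is $\mathrm{Bin}(t-1,1/(2Z))$. On $\mathcal E$, its cumulative utility for go is at most 4. Its own cumulative payoff is nonnegative.

Suppose $\mathcal E$ holds and $U>4$. If go has positive regret, that regret is at most 4 and the regret of stop is at least $U-4$, so go has probability at most $4/U$. Otherwise go has probability zero by Lemma 1(b). Hence, on $\mathcal E$ and for every $U$,
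$$\sigma^{t,L}(\text{go}|z)\le\frac5{U+1}.$$
Since $\mathbb E[1/(U+1)]\le2Z/t$, summing over $z$ and averaging over $t$ bounds the expected probability of go by $10Z^2(1+\ln T)/T+\Pr(\mathcal E^c)$. The gap is half the probability of stop. ∎

## Appendix C Proof of Theorem 3

Let $n_0=8AN/\delta$. Fix a root option $z$ and an iteration $t\ge n_0$ such that
$$n:=Kt\le\frac{Z^{D-1}}{96A}.\tag{4}$$
We bound the probability that option $z$ gives to $a^*$ in iteration $t+1$.

**Step 1: Decomposing the utilities.** Say that a trajectory has *type $a$* if its root choice is $(z,a)$. In iteration $s$, let $m_s$ count the trajectories with root option $z$, and let $n_{s,a}$ count those of type $a$. Write $\hat v_k$ and $\hat b_k$ for the value and the target of trajectory $k$ at the chance node. By (1), the cumulative utility of $a$ in the low-level root table of $z$ is
$$U_a=\sum_{s\le t}\Bigl[(m_s-An_{s,a})\,b_a^s+A\sum_{k\text{ of type }a\text{ in }s}\hat v_k\Bigr].\tag{5}$$
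Here $b_a^1=0$. The entry $b_a^{s+1}$ is the mean of the corresponding $\hat b_k$ if $n_{s,a}>0$, and equals $b_a^s$ otherwise.

Let $o$ range over the chance outcomes behind $a$, with probabilities $\pi_o$ and baseline entries $b_o^s$ for option $z$. If trajectory $k$ has type $a$ and draws $o_k$, then
$$\hat v_k=\sum_o\Bigl[\pi_ob_o^s+\mathbf 1\{o_k=o\}\bigl(\hat v_{k,\rm next}-b_o^s\bigr)\Bigr].\tag{6}$$
The same formula holds for $\hat b_k$, with $\hat b_{k,\rm next}$ in place of $\hat v_{k,\rm next}$.

Given the root choices, $U_a$ is linear in the $\hat v_k$ and $\hat b_k$. So (6) splits it as $U_a=\sum_oU_{a,o}$. The share $U_{a,o}$ depends only on the root choices and on the trajectories that enter $o$. It is zero if none does.

Let $S_a$ be the sum of the corridor shares. The corridors behind all actions are identical, and the sampling distribution does not depend on the tables. Hence $(S_a)_a$ is exchangeable.

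For $a\ne a^*$ the exit share is zero. For $a^*$, the exit term of (6) lies in $[0,1]$, and so does its share of $b^s_{a^*}$. Each trajectory therefore contributes at most $A$ in absolute value to the exit share. Thus
$$U_a=S_a\quad(a\ne a^*),\qquad|U_{a^*}-S_{a^*}|\le An.\tag{7}$$

**Step 2: The noise does not cancel.**

**Lemma 4.** For $a\ne a^*$, $\Pr(|S_a-S_{a^*}|\le An)=O(Z/\sqrt N)$, with an absolute implied constant.

*Proof.* Since $n\ge n_0$, we have $3p_0n/A\ge1/2$. By (4), $3p_Ln/A\le1/2$. So there is a scale $p=p_i$ such that $\theta=3p/A$ satisfies
$$1/4<n\theta\le1/2.$$
Consider the $N$ pairs at this scale behind $a$. A trajectory enters each with probability $\theta$.

Call such a pair *useful* if exactly one of the $n$ trajectories enters it, and that trajectory has root option $z$ and belongs to an iteration at most $\lfloor t/2\rfloor$. A pair is useful with probability
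$$K\lfloor t/2\rfloor\,\frac\theta Z\,(1-\theta)^{n-1}\ge\frac{n\theta}{3Z}(1-n\theta)\ge\frac1{24Z}.$$
Let $X$ count the useful pairs. Resampling one trajectory changes $X$ by at most 2, and changes it at all with probability at most $2N\theta$. The Efron–Stein inequality gives $\operatorname{Var}X\le4nN\theta\le2N$. By Chebyshev's inequality, $X\ge N/(48Z)$ except with probability $O(Z^2/N)$.

Let $Y=\sum_{\lfloor t/2\rfloor<s\le t}n_{s,a}$. This is binomial with mean at least $n/(2ZA)$. So $Y\ge n/(4ZA)$ except with probability at most $8ZA/n\le Z/N$.

Condition on everything except whether the visitor of each useful pair takes its light or its heavy corridor. This fixes $X$, $Y$, $S_{a^*}$ and the shares of all other pairs. The $X$ remaining choices are independent, and each is heavy with probability $2/3$. Assume that the two bounds on $X$ and $Y$ hold.

Take a useful pair visited in iteration $\tau$, and let $\pi\in\{p,2p\}$ be the probability of the corridor taken. By Lemma 2, up to iteration $\tau$ the pair contributes only to its visitor, adding $1$ to $\hat v_k$ and $Z^D$ to $\hat b_k$. After iteration $\tau$, it adds $\pi Z^D$ to both $\hat v_k$ and $\hat b_k$ for every trajectory of type $a$.

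Now switch this pair from light to heavy. The terms of (5) with $s\le\tau$ do not change. For $s>\tau$, every $\hat v_k$ rises by $pZ^D$, and $b_a^s$ rises by either $0$ or $pZ^D$. So term $s$ rises by either $An_{s,a}\,pZ^D$ or $m_s\,pZ^D$. Both are at least $n_{s,a}\,pZ^D$. Using $pn>A/12$ and (4), the switch raises $S_a$ by at least
$$pZ^DY\ge\frac{pn\,Z^{D-1}}{4A}>\frac{Z^{D-1}}{48}\ge2An.$$

It follows that the sets of heavy choices for which $|S_a-S_{a^*}|\le An$ form an antichain $\mathcal A$. We finish as in Erdős's solution of the Littlewood–Offord problem [15]. The LYM inequality [16] states that $\sum_{J\in\mathcal A}\binom X{|J|}^{-1}\le1$. Hence the conditional probability of $\mathcal A$ is at most
$$\max_j\Pr\bigl(\mathrm{Bin}(X,2/3)=j\bigr)=O(X^{-1/2})=O\bigl(\sqrt{Z/N}\bigr).$$
Adding the two failure probabilities and using $N\ge Z^2$ proves the lemma. ∎

**Step 3: The rank of $a^*$.** Let $r_a=|\{a':S_{a'}\ge S_a\}|$. We always have $\sum_a1/r_a\le1+\ln A$. Exchangeability gives $\mathbb E[1/r_{a^*}]\le(1+\ln A)/A$.

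Suppose that $|S_a-S_{a^*}|>An$ for every $a\ne a^*$. By (7), all $r_{a^*}$ actions with $S_a\ge S_{a^*}$ then have $U_a\ge U_{a^*}$. Lemma 1(c) gives $\sigma^{t+1,L}(a^*|z)\le1/r_{a^*}$. Apply Lemma 4 to each $a$, and sum over $z$. If $C_0$ is large enough,
$$\mathbb E\max_z\sigma^{t+1,L}(a^*|z)\le\frac{Z(1+\ln A)}A+O\Bigl(\frac{Z^2A}{\sqrt N}\Bigr)\le\frac\delta4.\tag{8}$$

**Step 4: Averaging.** Put $M=\lceil8(n_0+1)/\delta\rceil$, which exceeds $96ZA$. If $T\ge M$ and $KT\le Z^D/M$, then (8) covers all but at most $n_0+1\le\delta T/8$ iterations. Whatever the high-level table does, the average strategy plays $a^*$ with probability at most
$$\mu=\frac1T\sum_{t=1}^T\max_z\sigma^{t,L}(a^*|z),\qquad\text{and}\qquad\mathbb E\mu\le\frac{3\delta}8.$$
Therefore $\mathbb E\,\mathrm{Gap}_T\ge(1-\gamma)(1-3\delta/8)\ge1-\delta/2$. For $T<M$, the uniform first iteration alone gives $\mathrm{Gap}_T\ge(1-\gamma)(1-1/A)/T\ge1/(2M)$. This proves the theorem. ∎

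**Extensions.** Inside corridors, the proof used only Lemma 2 and the fact that each corridor has its own entries. Both remain true for tables indexed by the full option history.

HDCFR fits its returned strategy on $K$ further trajectories per iteration, in which player 1 follows $\sigma^t$. At the root, the fitted high-level strategy is the exact average $\bar\sigma^H$. The fitted low-level strategy of $z$ averages $\sigma^{t,L}(\cdot|z)$ over the draws of $z$. If $\hat p$ is the empirical distribution of these $KT$ draws, the fitted strategy plays $a^*$ with probability at most $\mu+\|\hat p-\bar\sigma^H\|_1$. The second term has mean at most $\sqrt{Z/(KT)}\le\delta/2$, so the expected gap is still at least $1-\delta$.

## Appendix D Proof of Proposition 1

Let $v$ be the vector of true root action values. Let $e_t$ be the $\ell_\infty$ distance between $v$ and the vector received by the visited low-level root table in iteration $t$. By unbiasedness, the regret of $a^*$ in the table of $z$ has mean
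$$\frac1Z\,\mathbb E\sum_t\bigl(1-\langle\sigma^{t,L}(\cdot|z),v\rangle\bigr).$$
Each summand is nonnegative, and the loss in iteration $t$ is at most their sum over $z$. Every coordinate of a regret increment is at most $1+2e_t$ in absolute value. Lemma 1(a) gives
$$\mathbb E\,\mathrm{Gap}_T\le\frac{Z^2\sqrt A}T\,\mathbb E\sqrt{\sum_{t\le T}(1+2e_t)^2},\tag{9}$$
where $Z$ is the number of options in use.

**(a)** With one option, every corridor returns 1. Each chance entry is then either zero or the payoff of its outcome. By (6), chance values, chance targets and root entries lie in $[0,2]$. So $1+2e_t\le4A+3\le7A$, and (9) applies with $Z=1$.

**(b)** With the ideal baseline, $e_t=0$.

**(c)** The square root in (9) is at most $\sqrt T+2\sum_te_t$, so it suffices to bound $\mathbb E\sum_{t\ge1}e_t$. Backward induction in (2) bounds all corridor values, corridor targets and chance entries by $B=(2Z+1)^D$ in absolute value.

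Call an outcome $o$ *settled* if all its baseline entries, at the chance node and along its corridor, equal its payoff $u_o$. These entries form at most $D+1$ layers of size $Z$. Once all deeper layers are correct, (2) shows that an entry becomes correct at its next visit and stays correct. Each entry is visited with probability $\pi_o/(ZA)$ per iteration. So $o$ is unsettled for at most $(D+1)Z^2A/\pi_o$ iterations in expectation.

By (6), the share of $o$ in the error of the chance value is
$$\pi_o(b_o-u_o)+\mathbf 1\{o_k=o\}(\hat v_{\rm next}-b_o).$$
This vanishes once $o$ is settled. Before that, its expected absolute contribution per iteration is at most $4B\pi_o/A$, since the action leading to $o$ has probability $1/A$. The same holds for the target. Let $\eta_t$ be the sum of the absolute errors of the chance value and the chance target in iteration $t$. There are $A(2N(L+1)+1)$ outcomes in total, so
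$$\mathbb E\sum_t\eta_t\le8B(D+1)Z^2A\bigl(2N(L+1)+1\bigr).$$

By (1), $e_t\le A\eta_t+A\sum_{z,a}|b^t(z,a)-v_a|$, where $b^t(z,a)$ are the root entries. Their initial errors are at most 1, and an entry written in iteration $t$ has error at most $\eta_t$. Each value stays in place for a geometric number of iterations with mean $ZA$, independently of the past. Hence
$$\mathbb E\sum_te_t\le(A+ZA^2)\,\mathbb E\sum_t\eta_t+Z^2A^3\le\mathrm{poly}(D,Z/\delta)\,(2Z+1)^D.\qquad∎$$

## References

[1] J. Chen, X. Wu, Z. Wang, V. Aggarwal. Hierarchical deep counterfactual regret minimization. arXiv:2305.17327.

[2] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. NIPS, 2007.

[3] M. Lanctot, K. Waugh, M. Zinkevich, M. Bowling. Monte Carlo sampling for regret minimization in extensive games. NIPS, 2009.

[4] M. Schmid, N. Burch, M. Lanctot, M. Moravčík, R. Kadlec, M. Bowling. Variance reduction in Monte Carlo counterfactual regret minimization (VR-MCCFR) for extensive form games using baselines. AAAI, 2019.

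[5] T. Davis, M. Schmid, M. Bowling. Low-variance and zero-variance baselines for extensive-form games. ICML, 2020. Numbering follows arXiv:1907.09633.

[6] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 2000.

[7] B. H. Zhang, I. Anagnostides, T. Sandholm. Scale-invariant regret matching and online learning with optimal convergence: Bridging theory and practice in zero-sum games. arXiv:2510.04407.

[8] R. Sutton, D. Precup, S. Singh. Between MDPs and semi-MDPs: A framework for temporal abstraction in reinforcement learning. Artificial Intelligence 112, 1999.

[9] S. McAleer, G. Farina, M. Lanctot, T. Sandholm. ESCHER: Eschewing importance sampling in games by computing a history value function to estimate regret. ICLR, 2023.

[10] C. Ying, Z. Hao, X. Zhou, H. Su, D. Yan, J. Zhu. On the reuse bias in off-policy reinforcement learning. IJCAI, 2023. arXiv:2209.07074.

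[11] Z. Guo, P. Thomas, E. Brunskill. Using options and covariance testing for long horizon off-policy policy evaluation. NIPS, 2017. arXiv:1703.03453.

[12] Y. Bai, C. Jin, S. Mei, T. Yu. Near-optimal learning of extensive-form games with imperfect information. ICML, 2022.

[13] G. Drappo, A. M. Metelli, M. Restelli. An option-dependent analysis of regret minimization algorithms in finite-horizon semi-Markov decision processes. arXiv:2305.06936.

[14] K. Chaudhuri, Y. Freund, D. Hsu. A parameter-free hedging algorithm. NIPS, 2009.

[15] P. Erdős. On a lemma of Littlewood and Offord. Bulletin of the AMS 51, 1945.

[16] D. Lubell. A short proof of Sperner's lemma. Journal of Combinatorial Theory 1, 1966.
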